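# Approximability of TSP on Graphs with Prescribed Degrees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much the degree sequence of a graph helps in approximating Graphic TSP and $(1,2)$-TSP. For each problem we define an explicit parameter $\kappa$ of the sequence. The optimum tour length of any simple graph with these degrees can be estimated in polynomial time with additive error $O(\kappa+\Delta)$, where $\Delta$ is the maximum degree. Unless $P=NP$, error $c\kappa$ is impossible on every efficiently constructible family of sequences with $\kappa\ge C\Delta$. Here $c$ and $C$ are absolute constants. For efficiently constructible families with $\Delta=o(n)$ and convergent $\kappa/n$, a PTAS therefore exists exactly when $\kappa=o(n)$. On power law graphs with rational exponent $\beta>1$, the best polynomial time ratio is $1+\Theta(3^{-\beta})$ for $(1,2)$-TSP. For Graphic TSP it is $1+\Theta(\beta_0-\beta)$ below the connectivity threshold $\beta_0\approx2.479$.

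Random instances behave differently. For every degree sequence, with no restriction on $\Delta$, both problems can be approximated within $1+\varepsilon$ in expected polynomial time on a uniformly random graph with these degrees (a connected one for Graphic TSP).

## 1 Introduction

In the *Traveling Salesman Problem* (TSP) we know the distances between $n$ cities and look for a cheapest round trip through all of them. For metric distances, Christofides' ratio $3/2$ has been improved by a very small constant [KKO21]. More is known for two metrics defined by an unweighted graph $G$. In *Graphic TSP*, distances are lengths of shortest paths in $G$. The ratio $7/5$ of [SV14] for this problem was recently lowered to $89/64$ [GST26]. In *$(1,2)$-TSP*, adjacent vertices have distance one and all other pairs have distance two, and the ratio $8/7$ can be achieved [BK06].

Several papers have asked what is gained by knowing the degrees of $G$. Both problems remain APX-hard for bounded degree, even on cubic graphs [PY93, CKK02, KS15], and $(1,2)$-TSP remains APX-hard on dense graphs [FK99]. On the other hand, connected $D$-regular graphs have tours of length $(1+O(1/D))n$ [CDG+25a], improving on [Vis12, FRS14]. The algorithm of [FRS14] also handles graphs whose minimum and maximum degrees are close. In random regular graphs, Hamiltonian cycles can be found efficiently [FJM+96].

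Gast, Hauptmann and Karpinski [GHK15] studied *power law graphs* (PLGs), in which the number of vertices of degree $i$ is proportional to $i^{-\beta}$. For Graphic TSP they obtained ratios depending on $\beta$, all above $1.17$, but no lower bound. For $(1,2)$-TSP and large $\beta$, their upper and lower bounds are $1+O(2^{-\beta})$ and $1+\Omega(3^{-\beta}/\beta)$. For random PLGs they obtained improved constant ratios. We treat their deterministic and random questions for general degree sequences.

**Our Results.** Let $d=(d_1\ge\dots\ge d_n)$ be the degree sequence of a simple graph with $m$ edges, maximum degree $\Delta$ and no isolated vertices. For Graphic TSP put

$$b=|\{i: d_i\ge3\}|,\qquad \gamma=m-n+1,\qquad \rho=\min_{D\in\{1,\dots,\Delta\}}\frac1D\Big(n+\sum_{i:\,d_i\ge2}|d_i-D|\Big),$$

$$\sigma=\min_{1\le k\le\Delta}\sigma_k,\qquad\text{where}\quad \sigma_k=k(k-1)+\sum_{i>k}\min\{d_i,k\}-\sum_{i\le k}d_i .$$

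For $(1,2)$-TSP, let the sum in $\rho$ run over all $i$, and put $\gamma=\infty$. In both cases define

$$\kappa=\min\{b,\gamma,\rho,\sigma\}.$$

Each term describes one way for the degrees to make the problem easy. The graph may have few branching vertices ($b$), be almost a tree ($\gamma$), be almost regular of large degree ($\rho$), or be forced to have a small vertex cover ($\sigma$).

We show that, up to an additive $O(\Delta)$, there is no other way. The optimum can be estimated within $O(\kappa+\Delta)$ (Theorem 5). Unless $P=NP$, it cannot be estimated within $c\kappa$ on any efficiently constructible family with $\kappa\ge C\Delta$ (Theorem 12). The upper bound comes with a tour of the same quality, except when the minimum is $\rho$. In that case our tours have error $O(\sqrt{\kappa n})$, or $O(\kappa\log(en/\kappa))$ with randomization. This suffices for a PTAS dichotomy when $\Delta=o(n)$ and $\kappa/n$ converges (Corollary 13).

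For PLGs with rational exponent $\beta>1$, the bounds match for tours as well. Unless $P=NP$, the best ratios are $1+\Theta(3^{-\beta})$ for $(1,2)$-TSP and, when $\beta<\beta_0$, $1+\Theta(\beta_0-\beta)$ for Graphic TSP (Theorem 14).

Finally, no degree sequence is hard to approximate on average. For every sequence, sparse or dense, both problems have an approximation scheme with expected polynomial running time on a uniformly random graph with these degrees, taken to be connected for Graphic TSP (Theorem 8).

**Organization of the Paper.** Section 2 outlines the proofs and Section 3 fixes notation. Section 4 contains the upper bounds for deterministic and random instances. The lower bounds are proved in Section 5. Section 6 applies the results to power law graphs.

## 2 The Method

Our algorithms solve a matching relaxation and then connect its components, in the tradition of Karp's patching algorithm [Kar79]. For Graphic TSP we use the description of tours by even subgraphs, familiar from work on cubic graphs [DKM17], and we charge isolated vertices inside the matching problem. A different matching relaxation with reconnection costs appears in [GST26].

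The relaxation is accurate unless its solution has many short cycles. The Gallai–Roy argument either strings these cycles into long paths or finds a large family of cycles with a rigid adjacency pattern. A counting argument shows that such families are very unlikely, whatever the degrees are.

For the lower bounds we embed a hard subcubic graph into the given sequence, as is done for PLGs in [FPP08, GHK15]. We cannot absorb surplus degree by parallel edges, since our graphs are simple. Instead we attach the surplus edges to a few hubs, to leaves, or to vertices that a good tour already needs elsewhere. A large value of $\kappa$ guarantees that one of these options is available.

## 3 Preliminaries

Throughout, $n\ge3$. A *realization* of $d$ is a simple graph on $V=\{1,\dots,n\}$ in which vertex $v$ has degree $d_v$. **For Graphic TSP, realizations are required to be connected.** We only consider sequences that have a realization. We write $\operatorname{vol}(A)=\sum_{v\in A}d_v$, and $n_1$ for the number of leaves. For both problems the optimum satisfies $n\le\operatorname{opt}(G)\le2n$, and a tour of cost at most $2n$ is easy to find.

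Let $\operatorname{pc}(G)$ be the least number of vertex-disjoint paths covering $G$. Deleting a vertex changes $\operatorname{pc}$ by at most one. For $(1,2)$-TSP, a cover by $q$ paths gives a tour of cost at most $n+q$, and

$$n+\operatorname{pc}(G)-1\le\operatorname{opt}(G)\le n+\operatorname{pc}(G).\tag{1}$$

For Graphic TSP we view a tour as a connected spanning multigraph of edges of $G$ that is *even*, meaning that all its degrees are even. A spanning even multigraph with $k$ components can be turned into a tour by adding $k-1$ doubled edges.

The Erdős–Gallai theorem [EG60] states that nonnegative integers $f_v$ with even sum are the degrees of a simple graph if and only if

$$\sum_{v\in A}f_v\le|A|(|A|-1)+\sum_{v\notin A}\min\{f_v,|A|\}\qquad\text{for all }A\subseteq V.\tag{2}$$

Such a graph can be constructed in polynomial time. For $f=d$, the least slack in (2) among sets of size $k$ is $\sigma_k$, attained by $K=\{1,\dots,k\}$. Counting the edges at $K$ shows that every realization satisfies

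$$\sigma_k\ge\sum_{v\notin K}\big(\min\{d_v,k\}-|N(v)\cap K|\big).\tag{3}$$

All terms of this sum are nonnegative.

## 4 Upper Bounds

We begin with two tools for Graphic TSP. For an even subgraph $F\subseteq E(G)$, let $i(F)$ be the number of vertices that meet no edge of $F$. Put $\varphi(F)=|F|+2i(F)$.

**Lemma 1.** *An even subgraph $F$ minimizing $\varphi$ can be computed in polynomial time. It satisfies $\varphi(F)-2\le\operatorname{opt}(G)$ for Graphic TSP.*

*Proof.* The edges of odd multiplicity in an optimum tour form an even subgraph $F^*$. To connect the components of $(V,F^*)$, the tour uses at least $i(F^*)-1$ other edges, each at least twice. Hence $\operatorname{opt}(G)\ge\varphi(F^*)-2$.

We reduce the minimization to weighted perfect matching. For each edge $e=uv$, create nodes $e_u,e_v$ joined by an edge of weight $0$. For each vertex $v$, join all nodes $e_v$ pairwise with weight $1$. Add two nodes $v',v''$, joined to each other with weight $2$ and to every $e_v$ with weight $1/2$.

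Given a perfect matching, let $F$ consist of the edges $e=uv$ for which $e_ue_v$ is unused. Exactly the even subgraphs arise in this way. For fixed $F$, the least cost at $v$ is $2$ if $\deg_F(v)=0$, and $\deg_F(v)/2$ otherwise. These costs sum to $\varphi(F)$. ∎

The second tool adapts the passage from path covers to tours in [FRS14].

**Lemma 2.** *Suppose that we are given $q$ disjoint paths in $G$, all of whose vertices are within distance $r$ of a given set $I$. In polynomial time we can make their union even by adding at most $2rq+(2r+1)|I|$ edges of $G$, with repetitions allowed.*

*Proof.* Assign to each path vertex $y$ a nearest vertex $z(y)\in I$. Form an auxiliary graph on $I$ with an edge $z(y)z(y')$ for every path edge $yy'$. Join each end $y$ of a nontrivial path to $z(y)$, using at most $2rq$ edges in total.

Now all odd vertices lie in $I$, and every auxiliary component contains an even number of them. A subset of a spanning forest of the auxiliary graph corrects these parities. Each of its edges can be replaced by a path of length at most $2r+1$ in $G$. ∎

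### 4.1 Upper Bounds for Deterministic Instances

We consider the terms of $\kappa$ in turn.

**Few Branching Vertices or Few Cycles.** For $(1,2)$-TSP, delete the $b$ vertices of degree at least three. The remaining graph consists of paths and cycles, so we can cover it optimally. Adding the deleted vertices as singletons gives at most $\operatorname{pc}(G)+2b$ paths. By (1), the error is at most $2b+1$.

For Graphic TSP, take $F$ from Lemma 1 and let $q$ be its number of nontrivial components. We obtain a tour of length $\varphi(F)-2+2q\le\operatorname{opt}(G)+2q$. The graph $G$ contains $q$ disjoint cycles, so $q\le\gamma$. Every cycle contains a vertex of degree at least three, unless $G$ itself is a cycle. Hence also $q\le b+1$.

**Small Slack.** Choose $k\le\Delta$ with $\sigma_k=\sigma$. Let $Y$ consist of $K$, the neighbors of vertex $1$, and the vertices with a positive term in (3). Then $|Y|\le\sigma+2\Delta$.

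A vertex $v\notin Y$ has $\min\{d_v,k\}$ neighbors in $K$ and is not adjacent to vertex $1$. Therefore all its neighbors lie in $K$, and $V\setminus Y$ is independent. In either metric this gives $\operatorname{opt}(G)\ge2(n-|Y|)$. Any tour of cost at most $2n$ has error at most $2\sigma+4\Delta$.

**Almost Regular Graphs.** We use two results of Christoph, Draganić, Girão, Hurley, Michel and Müyesser on $D$-regular graphs with $N$ vertices. Such a graph has a cover by at most $2N/(D+1)$ paths [CDG+25a, Theorem 1.4]. A cover by $O(N\log(eD)/D)$ paths can be found in randomized polynomial time [CDG+25b]. For a deterministic algorithm, we recover the order of magnitude in [FRS14] by an argument in the style of auction algorithms.

**Lemma 3.** *In a $D$-regular graph with $N$ vertices, a cover by at most $2N/\sqrt D$ paths can be found in deterministic polynomial time.*

*Proof.* Suppose that we have a cover by $q$ oriented paths. Give every vertex a counter $c(v)=0$. Let $p(y)$ be the counter of the current predecessor $y^-$ of $y$, with $p(y)=0$ if there is none. Perform $D$ rounds, each with two steps.

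1. Repeatedly look for the last vertex $x$ of a path and a neighbor $y$ on another path such that $y$ is a first vertex or $p(y)<c(x)$. In the former case, join the paths and restart with the smaller cover. In the latter case, replace $y^-y$ by $xy$.
2. Increase the counter of every last vertex by one.

Each replacement lowers the sum of the counters of the last vertices, so a round takes polynomial time. No value $p(y)$ ever decreases.

Fix $y$. Just before Step 2, every last vertex $x$ adjacent to $y$ has $c(x)\le p(y)$, except possibly the one on the path of $y$. Thus $\sum_{x\in N(y)}\max\{0,c(x)-p(y)-1\}$ grows by at most one per round. Consequently $\sum_{x\in N(y)}c(x)\le Dp(y)+2D$ at all times. Summing over $y$ gives

$$\sum_{x\text{ last}}c(x)=\sum_xc(x)-\sum_yp(y)\le2N.$$

Each round therefore increases $\sum_xc(x)^2$ by at most $4N$. If all rounds finish without a restart, then $\sum_xc(x)=qD$. Cauchy–Schwarz gives $(qD)^2/N\le4ND$, as required. ∎

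**Lemma 4.** *Suppose that every $D$-regular graph has a path cover with at most $g\le1$ paths per vertex. Let $G'$ have $N$ vertices, and put $\eta=\sum_v|\deg_{G'}(v)-D|$. Then $\operatorname{pc}(G')\le gN+2\eta/D$. The reduction takes time polynomial in $N$ and $D$.*

*Proof.* Delete edges at vertices of degree above $D$ until none remain. No deletion increases $\eta$. Take $D$ copies of the resulting graph. For every unit of degree missing at a vertex $v$, add a new vertex adjacent to all copies of $v$.

This gives a $D$-regular graph with at most $\eta$ new vertices. Cover it by paths and delete the new vertices. At most $g(DN+\eta)+\eta$ paths remain, and we keep the best of the $D$ copies. ∎

Let $D$ attain the minimum in the definition of $\rho$. For $(1,2)$-TSP take $G'=G$. For Graphic TSP obtain $G'$ by deleting the leaves of $G$, which lowers the other degrees by $n_1$ in total. In both cases $N+\eta\le D\rho$ and $n/D\le\rho$.

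By Lemma 4, $G'$ has a cover by $q\le2\rho$ paths. If $\rho\le n$, we can construct one with $q=O(\sqrt{\rho n})$ deterministically, or with $q=O(\rho\log(en/\rho))$ using randomization. For $(1,2)$-TSP we obtain a tour of cost at most $n+q$.

For Graphic TSP, choose a maximal set $I$ of vertices at pairwise distance at least three in $G'$. Their closed neighborhoods are disjoint, so $D|I|\le N+\eta$ and $|I|\le\rho$. Apply Lemma 2 with $r=2$, connect the components, and restore the leaves by doubled edges. The tour has length at most $n+n_1+5q+5\rho$. Every tour uses each leaf edge twice, and hence has length at least $n+n_1-1$.

Thus $n$ and $n+n_1$, respectively, estimate the two optima within $O(\rho+1)$. Since $\kappa\le b\le n$, we have proved the following.

**Theorem 5.** *For both problems, given a realization $G$ of $d$, one can compute in deterministic polynomial time*

1. *an estimate of $\operatorname{opt}(G)$ with additive error $O(\kappa+\Delta)$;*
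2. *a tour with additive error $O(\min\{b,\gamma,\sigma,\sqrt{\kappa n}\}+\Delta)$.*

*With randomization, $\sqrt{\kappa n}$ can be replaced by $\kappa\log(en/\kappa)$.*

### 4.2 Improved Upper Bounds for Random Instances

Consider vertex-disjoint cycles of a common length $j\ge3$, each with its vertices numbered cyclically modulo $j$. We call them a *rigid family* if, for every $i$, vertex $i$ of one cycle is never adjacent to vertex $i+1$ of another.

**Lemma 6.** *Let $\ell\ge4$ and $p=\lceil n/\ell^{2\ell+2}\rceil$. For both problems, a polynomial time algorithm computes a tour and a lower bound on $\operatorname{opt}(G)$. They differ by at most $13n/\ell$, unless $G$ contains a rigid family of $p$ cycles of length at most $\ell$.*

*Proof.* Assume that there is no such family. We first describe how to process any collection of disjoint cycles of length at most $\ell$.

Number each cycle. For each length $j$ and position $i$, form a digraph on the cycles of length $j$. It has an arc $C\to C'$, for $C\ne C'$, if vertex $i$ of $C$ is adjacent to vertex $i+1$ of $C'$. A directed path through $\ell^2$ cycles gives a path of $G$ on exactly their vertices: enter each cycle at position $i+1$, go around it, and leave at position $i$. Call this path a *chain*.

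We search for chains as in the proof of the Gallai–Roy theorem. Take a maximal acyclic subgraph of a digraph, and color each node by the number of nodes on a longest path of that subgraph ending there. This yields either a chain or a proper coloring with fewer than $\ell^2$ colors. Remove chains as long as any are found.

At the end, cycles with the same length and the same color in all digraphs form a rigid family. Hence at most $\ell\cdot\ell^{2\ell}(p-1)\le n/\ell$ cycles remain. There are at most $n/\ell^2$ chains.

For $(1,2)$-TSP, use matching to compute a largest edge set $F$ of maximum degree at most two. Then $\operatorname{opt}(G)\ge2n-|F|$. The graph $(V,F)$ has $n-|F|$ path components and at most $n/\ell$ cycles longer than $\ell$. Process the other cycles as above, and open every remaining cycle. We obtain a cover by at most $n-|F|+3n/\ell$ paths.

For Graphic TSP, take $F$ and the lower bound $\varphi(F)-2$ from Lemma 1. At most $n/\ell$ components of $F$ have more than $\ell$ vertices. Choose one cycle from every other nontrivial component.

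Discard the chosen cycles whose vertices all have degree below $\ell^2$ in $G$. Each is adjacent to fewer than $\ell^3$ others. Greedy coloring therefore splits them into at most $\ell^4$ rigid families, so at most $n/\ell$ are discarded. Process the other cycles as above.

Among the vertices of degree at least $\ell^2$, choose a maximal set $I$ with pairwise distances at least three. Then $|I|\le n/\ell^2$, and every chain vertex is within distance $\ell/2+2\le\ell$ of $I$.

In $F$, replace the chained cycles by their chains. This does not increase the number of edges. Lemma 2 restores evenness with at most $(4\ell+1)n/\ell^2\le5n/\ell$ further edges. Every vertex of a component that lost its cycle is still connected to a vertex of that cycle, and hence to a chain. So there are at most $i(F)+4n/\ell$ components. Connecting them gives a tour of length at most $\varphi(F)-2+13n/\ell$. ∎

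By a *random instance* with degrees $d$ we mean either a uniformly random realization or a sample from the configuration model. The latter pairs half-edges uniformly at random and is the model used in [ACL01, GHK15]. For Graphic TSP we condition it on connectivity. The algorithms ignore loops and multiplicities.

**Lemma 7.** *For every $d$, $p\ge2$ and $j\ge3$, a random instance contains a rigid family of $p$ cycles of length $j$ with probability at most $3\binom np^j/p!$.*

*Proof.* Fix disjoint sets $V_1,\dots,V_j$ of size $p$. Consider the realizations with a rigid family whose vertices in position $i$ form $V_i$, for each $i$. The edges between $V_i$ and $V_{i+1}$, for $1\le i<j$, form $p$ disjoint paths. Let $y_x\in V_j$ be the end of the path starting at $x\in V_1$. The edges between $V_j$ and $V_1$ are exactly the edges $y_xx$.

For a derangement $\pi$ of $V_1$, replace each $y_xx$ by $y_x\pi(x)$. This preserves degrees and simplicity. It also preserves connectivity, since the paths remain. From the new graph we can read off the paths, then $\pi$, and then the original graph. There are at least $p!/3$ derangements, so the event has probability at most $3/p!$. A union bound over the sets gives the claim.

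In the configuration model, select the first pair of half-edges joining $y_x$ to $x$, and re-pair the selected half-edges according to $\pi$. The changed pairs are exactly those between $V_j$ and $V_1$ that join different paths. The original pairing can again be recovered, and the same count applies. ∎

If $(e\ell^{2\ell+2})^{\ell+1}\le\sqrt n$, the exception in Lemma 6 has probability at most

$$3\ell\left(\frac{(en/p)^{\ell+1}}{n}\right)^{p}\le3\ell\,n^{-p/2}.$$

For large $n$ we may take $\ell=\lfloor\frac12\sqrt{\log n/\log\log n}\rfloor$.

Alternatively, fix $0<\varepsilon\le1$ and take $\ell=\lceil13/\varepsilon\rceil$. The probability is then below $4^{-n}$ once $n$ exceeds a constant depending only on $\varepsilon$. If the tour exceeds the computed lower bound by more than $\varepsilon n$, we solve the instance by dynamic programming in time $2^nn^{O(1)}$. This proves the next theorem.

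**Theorem 8.** *The following hold for both problems on random instances, uniformly over all degree sequences.*

1. *A deterministic polynomial time algorithm achieves ratio $1+O(\sqrt{\log\log n/\log n})$ with probability $1-o(1)$.*
2. *For every fixed $\varepsilon>0$, there is an algorithm that always returns a $(1+\varepsilon)$-approximate tour and has polynomial expected running time.*

Lemma 7 also holds without conditioning on connectivity, and the proof of Lemma 6 applies to each component. Part 1 therefore extends to Graphic TSP on a component of linear size, such as the giant component of a random PLG.

## 5 Lower Bounds

**Subcubic Instances.** We need a gap problem whose positive instances are Hamiltonian. Results of this kind go back to [PY93, BST99], and we include a proof of the form that we use. We start from 3SAT formulas with three distinct variables per clause and five occurrences per variable. For some $\delta>0$, it is NP-hard to distinguish satisfiable formulas from *far* formulas, in which every assignment violates at least a $\delta$-fraction of the clauses [Fei98].

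**Lemma 9.** *There are constants $\varepsilon_0,C_0>0$ with the following property. Given a sufficiently large formula with $s$ clauses and an integer $T\ge C_0s$, we can construct in time polynomial in $T$ a connected graph $H$ with $t\in[T/2,T]$ vertices. All degrees are two or three, with at least one vertex of degree two and at least four of degree three. If the formula is satisfiable, then $H$ is Hamiltonian. If it is far, then $\operatorname{pc}(H)\ge\varepsilon_0t$.*

*Proof.* We follow the textbook reduction to directed Hamiltonicity. Each variable has a row $r_1,\dots,r_{18}$, with both arcs between consecutive vertices. Arrange the rows cyclically. Between consecutive rows put a vertex with arcs from both ends of the first row and to both ends of the second.

Each clause has a vertex $z$. If the $j$-th occurrence of a variable is in this clause, add $r_{3j}\to z\to r_{3j+1}$ for a positive occurrence, and the reverse arcs for a negative one. Split each vertex $v$ into an undirected path $v_{\rm in}v_{\rm mid}v_{\rm out}$, and turn each arc $uv$ into the edge $u_{\rm out}v_{\rm in}$. The resulting graph $H_1$ has maximum degree four. A satisfying assignment gives a Hamiltonian cycle: traverse true rows forwards and false rows backwards, and visit each clause from one true literal.

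Now take a cover of $H_1$ by $q$ paths. Call an original vertex *clean* if none of its three copies is an end of a path. At a clean vertex the cover selects exactly one incoming and one outgoing arc. It cannot select both arcs between two clean vertices.

In a row of clean vertices, each of $r_2,r_5,\dots,r_{17}$ is therefore traversed forwards or backwards. All these directions agree. Otherwise some pair $\{r_{3j},r_{3j+1}\}$ would be entered at least twice and left at most once, or conversely. Set the variable to true if the direction is forwards. An arc from this row into a clause can then be selected only for a true literal. So every clean clause with three clean rows is satisfied, and at most $10q$ clauses are violated.

To reduce degrees, replace every vertex of $H_1$ by a bipartite gadget with sides $\{1,2,3,4\}$ and $\{\mathsf a,\mathsf b,\mathsf c,\mathsf d,\mathsf o\}$, where

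$$N(\mathsf a)=\{1,4\},\quad N(\mathsf b)=\{2,4\},\quad N(\mathsf c)=\{3,4\},\quad N(\mathsf d)=\{1,2\},\quad N(\mathsf o)=\{1,2,3\}.$$

Attach the original edges to distinct terminals among $\mathsf a,\mathsf b,\mathsf c,\mathsf d$, and call the result $H_2$. Any two terminals are joined by a Hamiltonian path of the gadget:

$$\mathsf{a4c3o1d2b},\quad \mathsf{a4b2d1o3c},\quad \mathsf{a1o3c4b2d},\quad \mathsf{b4a1d2o3c},\quad \mathsf{b2o3c4a1d},\quad \mathsf{c3o2b4a1d}.$$

Thus $H_2$ is Hamiltonian if $H_1$ is.

Conversely, consider a cover of $H_2$ by $q$ paths. If a gadget contains no end of a path, counting degrees on its two sides shows that exactly two of its external edges are used. The used edges among such gadgets form no cycle, because that would force a cycle in the cover. They form at most $4q$ paths, since the at most $2q$ other gadgets have at most $8q$ external edges. Hence $\operatorname{pc}(H_1)\le6q$. For a far formula we get $\operatorname{pc}(H_2)\ge\delta s/60$, while $H_2$ has $O(s)$ vertices.

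Finally, fix the edge $3\mathsf o$ in one gadget. It is not a bridge, and it lies on every Hamiltonian cycle because vertex $3$ has degree two. Take $k=\lfloor T/|V(H_2)|\rfloor$ copies of $H_2$, cut this edge in each, and link the copies into a ring $H$. This preserves degrees, connectivity and Hamiltonicity, and $\operatorname{pc}(H)\ge k(\operatorname{pc}(H_2)-1)$. ∎

**Completing a Subgraph to a Realization.** Assume that $b\ge20\Delta$. Let $Z=\{1,\dots,20\Delta\}$ and $\theta=d_{20\Delta}\ge3$. All degrees outside $Z$ are at most $\theta$, and $\operatorname{vol}(Z)\ge20\theta\Delta$. Put $\sigma'=\min_{\theta<k\le\Delta}\sigma_k$, with $\sigma'=\infty$ if this range is empty.

Let $Q$ be a simple graph on a set $W\subseteq V\setminus Z$, with $\deg_Q(v)\le d_v$. We say that $v$ has $d_v-\deg_Q(v)$ *free stubs*. Their total number is $\lambda=\operatorname{vol}(W)-2e(Q)$.

**Lemma 10.** *Suppose that*

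- (A) $2e(Q)+2|Z|\le\sigma'$;
- (B) $\lambda\le\operatorname{vol}(Z)/6$;
- (C) *for Graphic TSP, $e(Q)+\lambda-|W|\le\gamma$ and every component of $Q$ has a free stub.*

*Then we can construct in polynomial time a realization $G$ in which $Q$ is a union of components of $G-Z$, and $G[Z]$ has a Hamiltonian path.*

*Proof.* Obtain $f$ from $d$ by subtracting $\deg_Q$ on $W$ and $2$ on $Z$. We check (2) for a set $A$ of size $k$.

- If $k>\Delta$, the left side is at most $k(k-1)$.
- If $k\le\theta$, at least $19\Delta$ vertices of $Z\setminus A$ each contribute at least $k/3$ to the right side. The left side is at most $k\Delta$.
- If $\theta<k\le\Delta$, passing from $d$ to $f$ costs at most $2e(Q)+2|Z|$ slack, so (A) suffices.

Construct a simple graph with degrees $f$.

Suppose that it has an edge $uv$ with $u\in W$ and $v\notin Z$. There are at least $\operatorname{vol}(Z)/3$ ordered adjacent pairs $(z,w)$ with $z\in Z$. At most $\lambda$ of them have $w\in W$. At most $3\theta\Delta$ have $z\in N(u)$ or $w\in N(v)\cup\{v\}$. Since $1/6+3/20<1/3$, some pair has none of these properties.

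Replace $uv,zw$ by $uz,vw$. The graph stays simple, and the number of edges between $W$ and $Z$ increases. After at most $\lambda$ such switches, all edges at $W$ lead to $Z$, and we add $Q$.

The complement of the graph induced on $Z$ has minimum degree at least $19\Delta-1\ge|Z|/2$. By Dirac's theorem it has a Hamiltonian cycle, which can be found in polynomial time. Adding this cycle gives degrees $d$. Let $P$ be a Hamiltonian path in it.

For Graphic TSP it remains to make $R=G-W$ connected. By (C), $R$ has at least $|V(R)|-1$ edges. If it is disconnected, it therefore has a cycle, and this cycle has an edge $uv$ outside $P$. Every component of $R$ has an edge outside $P$: vertices outside $Z$ have positive degree in $R$, and the ends of $P$ have degree at least two. Choose such an edge $xy$ in another component, and replace $uv,xy$ by $ux,vy$. This merges the two components.

Repeating this step connects $R$. The free stubs connect all components of $Q$ to it. ∎

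**Reduction to a Prescribed Degree Sequence.** We can now embed the instances of Lemma 9.

**Lemma 11.** *Let $H$ be as in Lemma 9, with $20\Delta\le t\le\kappa/1000$. In polynomial time we can construct a realization $G(H)$ of $d$ containing $H$ as an induced subgraph, with the following property for some number $A$. If $H$ is replaced by any connected graph $H'$ with the same vertices and degrees, the resulting realization satisfies*

$$\operatorname{opt}(G(H'))\ge A+\operatorname{pc}(H')-50\Delta .$$

*If $H'$ is Hamiltonian, then also $\operatorname{opt}(G(H'))\le A+50\Delta$.*

*Proof.* Let $B$ be the set of vertices outside $Z$ of degree at least three, so $|B|\ge999t$. Let $D$ be the degree of a median vertex of $B$. Write $B^-$ and $B^+$ for the lower and upper halves of $B$, omitting the median vertex if $|B|$ is odd. Put $\Lambda=\operatorname{vol}(B)$. Then

$$|B^\pm|\ge499t,\qquad \Lambda\ge499tD,\qquad |B|\le\Lambda/3.$$

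We place $H$ on a set $X\subseteq B$ of $t$ vertices of degree at most $D$. It has between $1$ and $t(D-2)$ free stubs. Unless specified below, $X$ is any subset of $B^-$ of size $t$. We extend $H$ to a graph $Q$ according to the first case that applies.

*Case 1: $\operatorname{vol}(Z)\ge6tD$ and $\gamma\ge tD$.* Take $Q=H$. Condition (A) follows from $5t\le\sigma\le\sigma'$. Conditions (B) and (C) follow from $\operatorname{vol}(X)\le tD$.

Suppose from now on that Case 1 fails. For $\theta<k\le\Delta$, inequality (3) gives $\sigma_k\ge\Lambda-e(B,Z)$ in any realization. We have $e(B,Z)\le\operatorname{vol}(Z)$. In a connected realization we also have $e(B,Z)\le\gamma+|B|+|Z|$. Whichever condition of Case 1 fails, we obtain $\sigma'\ge\Lambda/2$. So (A) holds whenever

$$\operatorname{vol}(W)\le\Lambda/10.\tag{4}$$

*Case 2a: Graphic TSP and $n_1\ge tD$.* Attach a leaf to every free stub of $H$ except one. Then $\operatorname{vol}(W)\le2tD$ and $\lambda=1$. Moreover $e(Q)+\lambda-|W|=e(H)+1-t\le t\le\gamma$. Thus (A)–(C) hold.

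In each remaining case we choose a set $S$ that has at least as many free stubs as all other vertices of $Q$ together. We complete these cases jointly afterwards.

*Case 2b: $(1,2)$-TSP and $n_1\ge2t$.* Let $S$ consist of the $t$ vertices of smallest degree in $B^+$, and attach two leaves to each. Then $S$ has at least $t(D-2)$ free stubs. Since $\operatorname{vol}(S)\le\Lambda/499$, inequality (4) holds.

If these cases fail, then $n_1<tD$. For Graphic TSP,

$$2\gamma=2+\sum_v(d_v-2)\ge\Lambda/3-tD,$$

so $\gamma\ge\Lambda/10$. Hence (4) also implies the inequality in (C). For both problems, the failure of Case 1 now means that $\operatorname{vol}(Z)<6tD$.

*Case 3: there are at least $t$ vertices of degree two.* Choose $S$ as in Case 2b. Add a cycle alternating between $S$ and $t$ vertices of degree two. Again $S$ has at least $t(D-2)$ free stubs, and (4) holds.

*Case 4: at least $20tD$ vertices of $B$ have degree exactly $D$.* Among them choose $X$, a set $S$ of size $t$, and $t$ further sets of size $D+1$, all disjoint. On each further set put a clique with one edge removed. Arrange these cliques and the vertices of $S$ alternately in a ring, attaching each clique at the ends of its missing edge.

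The ring has a Hamiltonian cycle, the cliques have no free stubs, and $S$ has $t(D-2)$. Also $\operatorname{vol}(W)=t(D+3)D\le2tD^2\le\Lambda/10$.

*Case 5: none of the above.* Evaluate the expression defining $\rho$ at $D$, and multiply it by $D$. The result is at least $1000tD$. Each vertex contributes $1+|d_v-D|$, except that leaves contribute $1$ for Graphic TSP.

The set $Z$ contributes less than $6tD$, the leaves less than $2tD$, and the vertices of degree two less than $tD$. The vertices of degree $D$ in $B$ contribute less than $20tD$. Every other vertex lies in $B$ and contributes at most $2|d_v-D|$. Therefore

$$\operatorname{vol}(B^+)-\operatorname{vol}(B^-)=\sum_{v\in B}|d_v-D|\ge485tD.$$

Pair $B^-$ with $B^+$. The degree difference in each pair is at most $\Delta\le tD$. We can thus greedily form at least $200$ disjoint groups of pairs, each with total difference between $tD$ and $2tD$.

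Of the two groups of smallest volume, take the one with fewer pairs. It has volume at most $\Lambda/20$ and contains at most half of all pairs. It contains at least two pairs, since $tD>\Delta$. Let $S$ be its upper vertices and $L$ its lower vertices, and choose $X\subseteq B^-\setminus L$. Add a cycle alternating between $S$ and $L$. Then (4) holds, and $S$ has at least $tD$ more free stubs than $L$.

*Completion of Cases 2b–5.* Reserve one free stub in $X$ and one in $S$. Using the other stubs, greedily add new edges between $S$ and $W\setminus S$. If an unreserved stub remains outside $S$, then one also remains at some $s\in S$. This vertex $s$ is adjacent to every vertex of $W\setminus S$ with an unreserved stub, so there are at most $\theta$ such vertices.

Next add new edges greedily inside $S$. The vertices of $S$ that retain unreserved stubs form a clique, so there are at most $\theta$ of them. Hence

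$$\lambda\le2\theta^2+2\le3\theta\Delta\le\operatorname{vol}(Z)/6.$$

The reserved stubs supply the remaining part of (C).

In every case, Lemma 10 now gives $G(H)$. Its only edges inside $X$ are those of $H$. Replace $H$ by $H'$, and keep the names $G$ and $Q$.

*Analysis for $(1,2)$-TSP.* Put $S=\emptyset$ in Case 1. Put $a=t$ in Case 2b and $a=0$ otherwise. The graph $Q-S$ consists of $H'$ and $|S|+a$ other components. Thus

$$\operatorname{pc}(Q)\ge\operatorname{pc}(Q-S)-|S|\ge\operatorname{pc}(H')+a.$$

If $H'$ is Hamiltonian, the construction gives $\operatorname{pc}(Q)\le a+2$. Deleting $Z$ changes $\operatorname{pc}(G)$ by at most $20\Delta$. By (1), both claims hold with $A=n+a+\operatorname{pc}(G-Z-W)$.

*Analysis for Graphic TSP.* Contract $Z$ to a vertex $z$. This does not increase the optimum. Conversely, a tour of $G/Z$ lifts to $G$ if we add the Hamiltonian path on $Z$ and then correct parities along it. The optima therefore differ by at most $40\Delta$.

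The graph $G/Z$ consists of a graph $Q^+$ on $W\cup\{z\}$ and a graph $R^+$ that does not depend on $H'$. They share only $z$, so their optima add.

Let $w$ be the number of leaves of $G$ in $W$, and let $Q_0$ be $Q$ without them. In Cases 1 and 2a we have $Q_0=H'$. In the other cases, deleting $S$ as above shows that $\operatorname{pc}(Q_0)\ge\operatorname{pc}(H')$.

A tour of $Q^+$ spends at least $2w$ on leaves. Remove these steps, start at $z$, and list the vertices of $Q_0$ in order of first visit. Runs of first visits at consecutive steps form a path cover of $Q_0$. Hence

$$\operatorname{opt}(Q^+)\ge2w+|V(Q_0)|+\operatorname{pc}(Q_0)\ge|W|+w+\operatorname{pc}(H').$$

If $H'$ is Hamiltonian, then at most two disjoint cycles cover $Q_0$, and each has a neighbor $z$. Thus $\operatorname{opt}(Q^+)\le|W|+w+4$. Both claims hold with $A=\operatorname{opt}(R^+)+|W|+w$. ∎

Call a family of degree sequences *efficiently constructible* if, given $N$, a member with $\kappa\ge N$ can be produced in time polynomial in $N$. Suppose that all its members satisfy $\kappa\ge C\Delta$ for a large constant $C$.

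Given a formula, choose a member with $\kappa$ large enough to apply Lemma 9 with $T=\lfloor\kappa/1000\rfloor$. Then $t\ge\kappa/3000\ge20\Delta$, so Lemma 11 applies.

We compare $H$ with a Hamiltonian graph $H_0$ with the same degrees. To build $H_0$, put all vertices on a cycle with the vertices $v_1,\dots,v_{2k}$ of degree three consecutive, and add the chords $v_iv_{i+k}$ for $1\le i\le k$. By Lemma 11,

$$\operatorname{opt}(G(H))-\operatorname{opt}(G(H_0))\ \begin{cases}\le100\Delta&\text{if the formula is satisfiable,}\\ \ge\varepsilon_0\kappa/3000-100\Delta&\text{if it is far.}\end{cases}$$

For large $C$ and small $c$, two estimates with error $c\kappa$ distinguish these cases. This is the lower bound matching Theorem 5.

**Theorem 12.** *There are absolute constants $c,C>0$ such that the following holds for both problems. Let $\mathcal D$ be an efficiently constructible family of degree sequences, all satisfying $\kappa\ge C\Delta$. Unless $P=NP$, no polynomial time algorithm estimates $\operatorname{opt}(G)$ within $c\kappa(d)$ for all $d\in\mathcal D$ and all realizations $G$ of $d$.*

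Since $n\le\operatorname{opt}(G)\le2n$, additive errors translate into ratios. An error of $o(n)$ gives a PTAS, because instances of bounded size can be solved exactly.

**Corollary 13.** *For each large $n$, let $d^{(n)}$ be a degree sequence of length $n$, computable in time polynomial in $n$. Suppose that $\Delta=o(n)$ and $\kappa/n\to\kappa^*$, and assume $P\ne NP$. On the realizations of these sequences, each problem has a PTAS if and only if its value $\kappa^*$ is zero. The infimum of the ratios within which the optimum value can be approximated in polynomial time is $1+\Theta(\kappa^*)$.*

For example, $D$-regular sequences with fixed $D\ge3$ have $\kappa=n/D$ for large $n$. So the ratio $1+O(1/D)$ for the optimum value, which follows from [CDG+25a], is best possible up to the constant unless $P=NP$.

The two problems can also fall on different sides of the dichotomy. Suppose that about half of the vertices are leaves and the others have degree $\lfloor\log n\rfloor$. Then $\kappa^*=0$ for Graphic TSP and $\kappa^*>0$ for $(1,2)$-TSP.

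## 6 TSP on Power Law Graphs

An $(\alpha,\beta)$-PLG [ACL01] is a multigraph with $y_i=\lfloor e^\alpha/i^\beta\rfloor$ vertices of degree $i$, for $1\le i\le\Delta=\lfloor e^{\alpha/\beta}\rfloor$. We add one leaf if the degree sum is odd. Fix $\beta>1$ and let $\alpha\to\infty$. Then $n\sim\zeta(\beta)e^\alpha$ and $\Delta=o(n)$. We estimate the four terms of $\kappa$.

For $\sigma$ we use that every degree from $1$ to $\Delta$ occurs (compare [BHJW12]). Let $N_j$ count the vertices of degree at least $j$, and let $h=\max\{k:d_k\ge k\}$. For $k\le h$,

$$\sigma_k=\sum_{j\le k}(N_j-d_j-1).$$

The terms are nonincreasing, because $N_j-N_{j+1}\ge1\ge d_j-d_{j+1}$. The first is $n-\Delta-1$. The $h$-th is at least $-2$, because $N_h\ge h$ and $d_h\le h+1$. For $k\ge h$ we have $\sigma_{k+1}-\sigma_k=2k-2d_{k+1}\ge0$. Thus $\sigma\ge n-3\Delta$. In particular, simple graphs with these degrees exist for large $\alpha$.

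Next we show that $\rho\ge b/14$. For $D\le6$, the expression defining $\rho$ is at least $n/6$. For $D>6$, each vertex of degree in $[2,D/2]$ or at least $2D$ contributes at least $1/2$. The interval $[2,D/2]$ contains at least $D/4$ integers, and $(D/2,2D)$ contains at most $3D/2$. Since the $y_i$ are nonincreasing, at least one seventh of the non-leaves make this contribution.

It follows that $\kappa=\Theta(\min\{b,\gamma\})$. Uniformly in $\beta>1$,

$$\lim_{\alpha\to\infty}\frac bn=\frac{\zeta(\beta)-1-2^{-\beta}}{\zeta(\beta)}=\Theta(3^{-\beta}).$$

For Graphic TSP, $\gamma/n\to\infty$ when $\beta\le2$. When $\beta>2$,

$$\frac\gamma n\to\frac{\zeta(\beta-1)}{2\zeta(\beta)}-1.$$

Let $\beta_0\approx2.479$ be the zero of this function. Its derivative is $-\frac12\operatorname{Cov}(i,\ln i)<0$, where $i$ has distribution proportional to $i^{-\beta}$. Hence $\kappa/n=\Theta(\beta_0-\beta)$ for $1<\beta<\beta_0$ and large $\alpha$. For $\beta>\beta_0$, large PLGs are disconnected.

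The algorithms for $b$ and $\gamma$ in Section 4.1 construct tours. They also apply to multigraphs, since deleting loops and parallel edges increases neither parameter. For rational $\beta$ the sequences are efficiently constructible, so Theorem 12 applies.

**Theorem 14.** *There are absolute constants $c,C>0$ such that the following hold for every fixed rational $\beta>1$.*

1. *$(1,2)$-TSP on $(\alpha,\beta)$-PLGs has a deterministic polynomial time algorithm with ratio $1+C\cdot3^{-\beta}$. Unless $P=NP$, it has none with ratio $1+c\cdot3^{-\beta}$.*
2. *If $\beta<\beta_0$, Graphic TSP on connected $(\alpha,\beta)$-PLGs has a deterministic polynomial time algorithm with ratio $1+C(\beta_0-\beta)$. Unless $P=NP$, it has none with ratio $1+c(\beta_0-\beta)$.*

*Both lower bounds hold already for simple graphs.*

## 7 Further Research

Our worst-case bounds need not match when $\kappa=O(\Delta)$. This includes all sequences of linear maximum degree, where new phenomena occur. For instance, adding $s\ge1$ universal vertices to a regular graph gives a Hamiltonian graph exactly when the regular graph can be covered by $s$ paths. A full classification must therefore take account of the extremal path cover problem of Magnant and Martin (see [CDG+25a]).

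A polynomial time algorithm covering $D$-regular graphs by $O(N/D)$ paths would, through Lemma 4, remove the difference between values and tours in Theorem 5. It would also be interesting to find the best convergence rate in Theorem 8.

## References

[ACL01] W. Aiello, F. Chung, L. Lu. A random graph model for power law graphs. *Experimental Mathematics* 10, 2001.

[BHJW12] M. Barrus, S. Hartke, K. Jao, D. West. Length thresholds for graphic lists given fixed largest and smallest entries and bounded gaps. *Discrete Mathematics* 312, 2012.

[BK06] P. Berman, M. Karpinski. 8/7-approximation algorithm for (1,2)-TSP. *SODA*, 2006.

[BST99] C. Bazgan, M. Santha, Z. Tuza. On the approximation of finding a(nother) Hamiltonian cycle in cubic Hamiltonian graphs. *Journal of Algorithms* 31, 1999.

[CDG+25a] M. Christoph, N. Draganić, A. Girão, E. Hurley, L. Michel, A. Müyesser. New bounds for linear arboricity and related problems. arXiv:2507.20500, 2025.

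[CDG+25b] M. Christoph, N. Draganić, A. Girão, E. Hurley, L. Michel, A. Müyesser. Cycle-factors of regular graphs. Preprint, 2025.

[CKK02] B. Csaba, M. Karpinski, P. Krysta. Approximability of dense and sparse instances of minimum 2-connectivity, TSP and path problems. *SODA*, 2002.

[DKM17] Z. Dvořák, D. Král', B. Mohar. Graphic TSP in cubic graphs. *STACS*, 2017.

[EG60] P. Erdős, T. Gallai. Graphs with prescribed degrees of vertices (in Hungarian). *Matematikai Lapok* 11, 1960.

[Fei98] U. Feige. A threshold of ln n for approximating set cover. *Journal of the ACM* 45, 1998.

[FJM+96] A. Frieze, M. Jerrum, M. Molloy, R. Robinson, N. Wormald. Generating and counting Hamilton cycles in random regular graphs. *Journal of Algorithms* 21, 1996.

[FK99] W. Fernandez de la Vega, M. Karpinski. On the approximation hardness of dense TSP and other path problems. *Information Processing Letters* 70, 1999.

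[FPP08] A. Ferrante, G. Pandurangan, K. Park. On the hardness of optimization in power-law graphs. *Theoretical Computer Science* 393, 2008.

[FRS14] U. Feige, R. Ravi, M. Singh. Short tours through large linear forests. *IPCO*, 2014.

[GHK15] M. Gast, M. Hauptmann, M. Karpinski. Approximability of TSP on power law graphs. arXiv:1509.03976, 2015.

[GST26] S. Gupta, M. Sohrabi, L. Tunçel. Approximating graphic TSP by b-matchings. arXiv:2611.13585, 2026.

[Kar79] R. Karp. A patching algorithm for the nonsymmetric traveling-salesman problem. *SIAM Journal on Computing* 8, 1979.

[KKO21] A. Karlin, N. Klein, S. Oveis Gharan. A (slightly) improved approximation algorithm for metric TSP. *STOC*, 2021.

[KS15] M. Karpinski, R. Schmied. Approximation hardness of graphic TSP on cubic graphs. *RAIRO Operations Research* 49, 2015.

[PY93] C. Papadimitriou, M. Yannakakis. The traveling salesman problem with distances one and two. *Mathematics of Operations Research* 18, 1993.

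[SV14] A. Sebő, J. Vygen. Shorter tours by nicer ears. *Combinatorica* 34, 2014.

[Vis12] N. Vishnoi. A permanent approach to the traveling salesman problem. *FOCS*, 2012.
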